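# Quasi-optimal tensor approximation at bounded polynomial degree from polylogarithmically many gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that builds tensor trains in $d$ variables from function values needs a number of evaluations at least proportional to $d$. We show that with gradients the dependence on $d$ becomes polylogarithmic, even when the function is not of low rank. Let $f$ be continuously differentiable, with $f$ and $\nabla f$ square integrable for the standard Gaussian measure or the uniform measure on a cube. Given a degree $m$ and a rank $r$, we approximate $f$, up to its mean, in the hierarchical tensor format. The method uses $C^m r^6\log^3 d$ gradients, up to further logarithmic factors, at random points drawn in advance. Apart from a prescribed tolerance, its mean squared error is at most $O(m\log d)$ times the sum of three squared quantities: the best rank-$r$ tensor-train error, the Sobolev error of truncation at total degree $m$, and the gradient noise.

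For exact gradients the factor can be lowered to $1+\theta$, at a polynomially larger cost and with larger ranks. No assumption on conditioning is made. We prove that the exponential dependence on $m$ cannot be avoided, and apply the method to high-dimensional integration.

*Keywords:* tensor trains; hierarchical tensors; cross approximation; gradient information; curse of dimensionality; multidimensional integration.

## 1. Introduction

Tabulating a function of $d$ variables on $n$ nodes per variable takes $n^d$ evaluations. Tensor formats avoid this cost by separating the variables. A *tensor train* (TT) of rank $r$ is a function

$$g(x_1,\dots,x_d)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),\tag{1}$$

where the *carriages* $G_k$ are matrix functions with at most $r$ rows and columns.

Oseledets and Tyrtyshnikov [1] asked how to approximate a black-box function in such a format from few evaluations. They recovered a tensor of exact TT rank $r$ from $O(dnr^2)$ entries. Bounds for approximately low-rank tensors followed in [2–4].

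The remaining factor $d$ is expensive. As observed in [1], one evaluation usually takes at least $d$ operations, so the total work is quadratic in $d$. In the parametric problems envisaged there, each evaluation solves a differential equation. With function values the factor is unavoidable, since a linear function already has $d$ unknown coefficients.

A gradient, however, contains $d$ numbers, and reverse-mode differentiation computes it at a constant multiple of the cost of one value [5]. This leads to the question of the present paper. Can a nearly best low-rank approximation of a general function be found from far fewer than $d$ gradients?

Gradients have been used for related purposes. The gradient cross method of Dolgov, Kalise and Saluzzi [6] samples separately for each carriage. The method of Alger, Chen and Ghattas [7] uses $O(\lceil r/n\rceil dr^2)$ tensor actions. Both counts are proportional to $d$. For sparse polynomials the dependence on $d$ is logarithmic [8], but the count grows with the sparsity, which is at least $d/m$ if a polynomial of degree $m$ involves every variable.

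The question is well understood for quadratic forms, whose gradients are matrix-vector products. Hierarchical matrices can be recovered from a logarithmic or bounded number of products [9,10]. Near-optimal hierarchical approximations of arbitrary matrices need only polylogarithmically many [11,12]. We know of no such approximation guarantee beyond degree two.

The main contribution of this paper is a guarantee for every degree. We work in $L^2$ with the Gaussian or the uniform product measure. Let $I(f)$ be the mean of $f$, let $E_r^{\rm TT}(f)$ be its distance from the functions (1), and let $\tau_m(f)$ be the Sobolev error of its best polynomial approximation of total degree $m$. From gradients with root mean square error $\delta$ we compute $\hat f$ such that

$$\mathbb E\|f-I(f)-\hat f\|^2\le C\log d\,\big(mE_r^{\rm TT}(f)^2+\tau_m(f)^2+\delta^2\big)+\varepsilon^2\|f-I(f)\|^2 .$$

This takes $C^m r^6\log^3d$ gradients, up to a squared logarithm of $r\log d/\varepsilon$ (Theorem 4.1). For exact gradients, one further and more expensive sweep lowers the factor to $1+\theta$ (Theorem 4.2). In particular, a function with $|\nabla f|\le1$ can be approximated as well as by its best rank-$r$ tensor train, up to any fixed additive error, from $(r\log d)^{O(1)}$ gradients.

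The idea is that a monomial of degree $m$ meets at most $m$ blocks of any partition of the variables. One can therefore resample a fixed fraction of all blocks at once without erasing the interaction of any one block with the rest. The gradient reports on each resampled block separately. The errors in the different blocks are controlled by disjoint parts of the gradient, so they add up without a factor $d$.

Several tools come from earlier work. The hierarchical format and its leaves-to-root truncation are due to [13,14], and Nouy [15] builds its subspaces from sampled slices. Grading of tensor formats by degree appears in [16]. Random restrictions and influences are standard in the analysis of Boolean functions [17]. The proof of Theorem 4.2 adapts the column sampling argument of Frieze, Kannan and Vempala [18].

Throughout, $C$ and $c$ are positive absolute constants, $d\ge2$ and $m\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Costs refer to exact real arithmetic, with the SVD as a standard polynomial-cost subroutine.

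## 2. Polynomial expansions and nested bases

Let $\mu$ be one of the following measures, with orthonormal polynomials $p_0=1,p_1,\dots$

| $\mu$ | derivative $D$ | $\lambda_j$ |
|---|---|---|
| standard Gaussian on $\mathbb R$ | $d/dx$ | $j$ |
| uniform on $[-1,1]$ | $\sqrt{1-x^2}\,d/dx$ | $j(j+1)$ |

For a set $B$ of variables, put $D_Bu=(D_ku)_{k\in B}$. Write $Du$ when $B$ contains all variables, and put $|u|_1=\|Du\|$. We call $u$ *admissible* if it is $C^1$ on the support of $\mu^d$ and $\|u\|,|u|_1<\infty$.

Expand $u=\sum_\alpha u_\alpha p_\alpha$ in the product basis, and let $|\alpha|=\sum_k\alpha_k$ and $\lambda(\alpha)=\sum_k\lambda_{\alpha_k}$. If $\alpha$ is supported in $B$, integration by parts gives

$$\int D_Bu\cdot D_Bp_\alpha\,d\mu^B=\lambda(\alpha)\int u\,p_\alpha\,d\mu^B\tag{2}$$

for almost all values of the other variables.

Define $\|u\|_B^2=\sum_{\alpha_B\ne0}u_\alpha^2$. By (2) and Bessel's inequality, for every partition $\mathcal B$ of the variables,

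$$\|u\|_B\le\|D_Bu\|,\qquad \sum_{B\in\mathcal B}\|u\|_B^2\le\sum_\alpha|\alpha|u_\alpha^2\le|u|_1^2 .\tag{3}$$

Let $\mathcal P_m$ be the polynomials of total degree at most $m$. The truncation $u_{\le m}$ is the orthogonal projection onto $\mathcal P_m$ for both $\|\cdot\|$ and $|\cdot|_1$. With $\tau_m(u)=|u-u_{\le m}|_1$ and $\Lambda=m(m+1)$, we have

$$\|u-u_{\le m}\|^2\le\frac{\tau_m(u)^2}{m+1},\qquad |v|_1^2\le\Lambda\|v\|^2\quad(v\in\mathcal P_m).\tag{4}$$

We use the following moment inequality [19]: for every log-concave probability measure and every polynomial $Q$ of degree at most $k$, one has $\|Q\|_{L^2}\le C_0^k\|Q\|_{L^1}$, where $C_0\ge1$ is absolute. Thus, with $\kappa=C_0^{4m}$,

$$\mathbb E Q^2\le\kappa\,(\mathbb EQ)^2\qquad\text{if } Q\ge0,\ \deg Q\le2m.\tag{5}$$

**Blocks and ranks.** Put $L=\lceil\log_2d\rceil$. We may assume $d=2^L$, by adding dummy variables and integrating them out of the result. The *blocks* of level $\ell=0,\dots,L$ are the consecutive intervals of length $2^\ell$ that partition $\{1,\dots,d\}$. The single block of level $L$ is the *root*.

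The *unfolding* of $u$ at $B$ is the matrix of its coefficients, with rows indexed by $\alpha_B$ and columns by $\beta=\alpha_{B^c}$. Let $E_R(f)$ be the $L^2$ distance from $f$ to the functions whose unfoldings at all blocks have rank at most $R$. In (1), an interval is joined to the other variables by at most two summation indices. Hence

$$E_{r^2}(f)\le E_r^{\rm TT}(f).\tag{6}$$

**Nested bases.** The *type* of $\alpha$ is the pair $(|\alpha|,\lambda(\alpha))$. There are at most $m^3$ types with $1\le|\alpha|\le m$. A polynomial $w$ is *pure* if all terms of its expansion have the same type, and then $\lambda(w)$ is well defined. A product of pure polynomials in disjoint variables is pure.

We build spaces of functions of $x_B$ from the leaves to the root, each with an orthonormal basis of pure polynomials that includes $1$.

- At a leaf, $V_B=\operatorname{span}(p_0,\dots,p_m)$.
- If $B$ has halves $B',B''$, then $W_B$ is spanned by those products of basis functions of $V_{B'}$ and $V_{B''}$ that have degree at most $m$.
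- At levels $1,\dots,L-1$, we select a subspace $V_B\subset W_B$.

An element of $W_{\rm root}$ is stored through its coefficients and the matrices expressing each $V_B$ in $W_B$. This is a hierarchical tensor representation with ranks $\dim V_B$.

Let $P_{V_B}$ and $P_{W_B}$ be the orthogonal projectors, acting on the variables in $B$. Put $\Delta_B=P_{W_B}-P_{V_B}$ and $\Pi=P_{W_{\rm root}}$.

**Lemma 2.1.** *There are orthogonal projectors $Z_B$, acting on the variables outside $B$, such that for all $v\in\mathcal P_m$*

$$v-\Pi v=\sum_B\Delta_BZ_Bv .$$

*The sum runs over levels $1,\dots,L-1$. Its terms lie in $\mathcal P_m$ and are mutually orthogonal.*

**Proof.** The bases are pure, so all the projectors preserve $\mathcal P_m$. On $\mathcal P_m$, the product of the $P_{V_B}$ over level $\ell-1$ equals the product of the $P_{W_B}$ over level $\ell$. This product is the identity for $\ell=1$ and is $\Pi$ for $\ell=L$.

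At each intermediate level, replace the factors $P_{W_B}$ by $P_{V_B}$ one at a time. This gives a decreasing chain of orthogonal projectors on $\mathcal P_m$ from the identity to $\Pi$. Its successive differences are $\Delta_BZ_B$, where $Z_B$ is the product of the other factors. □

## 3. Sampling all unfoldings of a level at once

### 3.1. Random slices

Fix a level and its spaces $W_B$. Let $1,w_1,\dots,w_n$ be the basis of $W_B$. The *reduced unfolding* of $u$ is the matrix

$$U_B(i,\beta)=\langle u,\,w_i(x_B)p_\beta(x_{B^c})\rangle,\qquad i=1,\dots,n .$$

It satisfies $\|U_B\|_F\le\|u\|_B$.

A *probe* is an independent pair $(S,z)$. The set $S$ contains each block of the level independently with probability $\omega=1/(2m)$, and $z\sim\mu^d$. A *point of the probe* is obtained from $z$ by drawing afresh all variables in the blocks of $S$. We write $\mathbb E'$ for expectation over such a point $x$, given the probe. Conditionally on $S$ alone, $x$ has law $\mu^d$.

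Define $c_B(u)=0$ if $B\notin S$, and otherwise

$$c_B(u)=\big(\mathbb E'[u(x)w_i(x_B)]\big)_{i=1}^n .$$

Expanding $u$ gives $c_B(u)=U_B\xi$, where

$$\xi_\beta=\mathbf 1[B\in S]\;\mathbf 1[\beta\text{ vanishes on the blocks of }S]\;p_\beta(z).$$

Let $j(\beta)$ count the blocks of this level on which $\beta$ is nonzero. Then

$$\mathbb E\,\xi_\beta\xi_{\beta'}=\omega(1-\omega)^{j(\beta)}\mathbf 1[\beta=\beta'],\qquad (1-\omega)^{j(\beta)}\ge\tfrac12\ \text{ if }|\beta|\le m.\tag{7}$$

In particular,

$$\omega^{-1}\mathbb E|c_B(u)|^2\le\|u\|_B^2 .\tag{8}$$

The next lemma says that few probes suffice to detect every direction of a low-rank, low-degree unfolding.

**Lemma 3.1.** *Let $G$ be a fixed matrix of rank at most $R$, supported on the columns $|\beta|\le m$. Let $0<q<1$, and let $\Xi=(\omega N)^{-1/2}[\xi^1,\dots,\xi^N]$ come from $N\ge256m\kappa R\ln(R/q)$ independent probes. With probability at least $1-q$,*

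$$(G\Xi)(G\Xi)^\top\succeq\tfrac18GG^\top .$$

**Proof.** Put $y=\omega^{-1/2}G\xi$. By (7), $\mathbb Eyy^\top\succeq\frac12GG^\top$. Given $S$, the quantity $a^\top G\xi$ is a polynomial in $z$ of degree at most $m$ and norm at most $|G^\top a|$. It vanishes unless $B\in S$. So (5) gives

$$\mathbb E(a^\top y)^4\le\kappa\omega^{-1}|G^\top a|^4\le8m\kappa\,\big(\mathbb E(a^\top y)^2\big)^2 .$$

Change coordinates in the range of $G$ so that $\mathbb Eyy^\top=I$. For unit $a$, the Cauchy–Schwarz inequality gives $\mathbb E[(a^\top y)^2|y|^2]\le8m\kappa R$. With $T=16m\kappa R$, the matrix $X=yy^\top\mathbf 1[|y|^2\le T]$ therefore satisfies $\mathbb EX\succeq\frac12I$.

The matrix Chernoff inequality [20] states that, for independent matrices $0\preceq X_s\preceq TI$ of order at most $R$ and $b=\lambda_{\min}(\sum_s\mathbb EX_s)$,

$$\Pr\Big[\lambda_{\min}\Big(\sum_sX_s\Big)\le b/2\Big]\le R\exp(-b/(8T)).$$

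Here $b\ge N/2$. Thus $N^{-1}\sum_sy_sy_s^\top\succeq\frac14I$ with probability at least $1-q$. Returning to the original coordinates proves the claim. □

### 3.2. Computing the slices from gradients

We assume only second moments of the gradient, so we use a truncated sample mean.

**Lemma 3.2.** *Let $Y$ be a random matrix and $X$ a random vector, possibly dependent. Suppose $\mathbb E|X|^2<\infty$ and $\mathbb E[|Y^\top a|^2\|Y\|_F^2]\le M$ for all unit $a$. For $K$ independent copies of $(X,Y)$,*

$$\mathbb E\Big|\frac1K\sum_{t=1}^K\mathbf 1\big[\|Y_t\|_F^2\le\sqrt{MK}\big]Y_tX_t-\mathbb E[YX]\Big|^2\le2\sqrt{M/K}\;\mathbb E|X|^2 .$$

**Proof.** Put $T=\sqrt{MK}$. The variance is at most $(T/K)\mathbb E|X|^2$. The squared bias in a unit direction $a$ is at most

$$\mathbb E\big[|Y^\top a|^2\mathbf 1[\|Y\|_F^2>T]\big]\,\mathbb E|X|^2\le(M/T)\,\mathbb E|X|^2.$$

Take the supremum over $a$ and add the two bounds. □

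Suppose the black box supplies a measurable vector field $\varphi$ with $\|\varphi-Df\|\le\delta$. On the cube, $\varphi$ is the computed gradient multiplied by the known weights. Let $f^\circ\in\mathcal P_m$ be a known approximation, which will serve as a control variate.

Let $J_B(x)$ be the matrix with entries $D_kw_i(x_B)/\lambda(w_i)$, for $i\le n$ and $k\in B$. Given $n_*\ge n$ and $0<\eta\le1$, take $K=\lceil64\kappa n_*/\eta^2\rceil$ independent points $x^t$ of the probe. For $B\in S$ set

$$\hat c_B=c_B(f^\circ)+\frac1K\sum_{t=1}^K\mathbf 1\big[\|J_B(x^t)\|_F^2\le\sqrt{\kappa n_*K}\big]\,J_B(x^t)\,(\varphi-Df^\circ)_B(x^t).\tag{9}$$

For $B\notin S$ set $\hat c_B=0$. The same $K$ gradients serve all blocks of $S$.

**Lemma 3.3.** *For admissible $f$,*

$$\mathbb E\big[|\hat c_B-c_B(f)|^2\,\big|\,B\in S\big]\le\nu_B:=\eta\|D_B(f-f^\circ)\|^2+3\|(\varphi-Df)_B\|^2 .$$

*The sum of the $\nu_B$ over one level is at most $\nu:=\eta|f-f^\circ|_1^2+3\delta^2$.*

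**Proof.** For unit $a$, the function $|J_B^\top a|^2$ is a nonnegative polynomial of degree at most $2m$. By (2) its mean is $\sum_ia_i^2/\lambda(w_i)\le1$. Likewise $\|J_B\|_F^2$ is such a polynomial with mean at most $n_*$. By (5) and Cauchy–Schwarz, Lemma 3.2 applies with $M=\kappa n_*$, conditionally on the probe.

Put $X=(\varphi-Df^\circ)_B$ and $\zeta=(\varphi-Df)_B$. The average in (9) differs from $\mathbb E'[J_BX]$ by at most $(\eta/4)\mathbb E'|X|^2$ in mean square. By (2),

$$\mathbb E'[J_BX]=c_B(f-f^\circ)+\mathbb E'[J_B\zeta].$$

Also $|\mathbb E'[J_B\zeta]|^2\le\mathbb E'|\zeta|^2$, because $\mathbb E'|J_B^\top a|^2\le1$ for unit $a$. Hence

$$\mathbb E'|\hat c_B-c_B(f)|^2\le\tfrac\eta2\mathbb E'|X|^2+2\mathbb E'|\zeta|^2\le\eta\,\mathbb E'|D_B(f-f^\circ)|^2+3\mathbb E'|\zeta|^2 .$$

Now average over the probes with $B\in S$. The last assertion holds because the blocks of a level partition the components of the gradient. □

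One pass through the levels is summarized in Algorithm 1.

**Algorithm 1. Gradient sweep**

**Require:** a field $\varphi\approx Df$; parameters $m,R,N,\eta$; a polynomial $f^\circ$, equal to zero or to the output of an earlier sweep.

**Ensure:** a polynomial $\hat f\in\mathcal P_m$ of mean zero, with hierarchical ranks at most $1+m^3R$.

1. Initialize the leaves and put $n_*=(1+m^3R)^2$.
2. For $\ell=1,\dots,L-1$:
   - Form $W_B$ for all blocks of level $\ell$.
   - Draw $N$ new probes and compute $\hat C_B=(\omega N)^{-1/2}[\hat c_B^1,\dots,\hat c_B^N]$ by (9).
   - For each $B$ and each type, take the $R$ leading left singular vectors of the submatrix of $\hat C_B$ formed by the rows of that type. If there are fewer than $R$ such rows, take a full basis. These functions and $1$ span $V_B$.
3. Form $W_{\rm root}$. Apply (9) once with $S=\{{\rm root}\}$, and return $\hat f=\sum_i(\hat c_{\rm root})_iw_i$.

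A sweep uses at most $LNK$ gradients, at points whose law does not depend on $f$.

For each point, the product rule propagates three things from the leaves upwards: the values of the basis functions, the products $D_Bw_i\cdot X$, and the products $D_Bw_i\cdot D_Bw_j$. One upward and one downward pass through $f^\circ$ give $Df^\circ$. The same passes, with the selected blocks averaged out, give all $c_B(f^\circ)$ from the Gram matrices between the old and new bases. These Gram matrices are also computed upwards. The arithmetic cost is therefore $d$ times a polynomial in $L,N,K$ and the ranks.

## 4. Quasi-optimality of the approximation

**Theorem 4.1.** *Let $f$ be admissible, $\|\varphi-Df\|\le\delta$, $R\ge1$ and $0<\varepsilon\le\frac12$. Starting from $f^\circ=0$, perform $\lceil\log_2(8/\varepsilon^2)\rceil$ sweeps with fresh samples, each using the preceding output as $f^\circ$. Take*

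$$\eta=\frac1{256L\Lambda},\qquad N=\lceil256m\kappa R\ln(R/q)\rceil,\qquad q=\frac{\varepsilon^2}{16mL}.$$

*Then the result has hierarchical ranks at most $1+m^3R$ and satisfies*

$$\mathbb E\|f-I(f)-\hat f\|^2\le800L\big(mE_R(f)^2+\tau_m(f)^2+\delta^2\big)+\varepsilon^2\|f-I(f)\|^2 .\tag{10}$$

*The method uses at most $C^mR^3L^3\log^2(RL/\varepsilon)$ nonadaptive evaluations of $\varphi$, and $d\,(2^mRL\log(2/\varepsilon))^{O(1)}$ further operations.*

By (6), the choice $R=r^2$ gives the statement of the introduction.

**Proof.** Fix any $\tilde g$ whose unfoldings at all blocks have rank at most $R$. Put

$$e=\|f-\tilde g\|,\qquad \tau=\tau_m(f),\qquad g=\sum_{1\le|\alpha|\le m}\tilde g_\alpha p_\alpha .$$

Replace $f$ by $f-I(f)$, which does not affect the algorithm, and let $h=f-g$. Then

$$\|h_{\le m}\|\le e,\qquad\sum_\alpha|\alpha|h_\alpha^2\le me^2+\tau^2,\qquad |h|_1^2\le\Lambda e^2+\tau^2 .\tag{11}$$

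Consider the rows of one nonzero type, of degree $a$, in an unfolding of $g$. They agree with those of $\tilde g$ on the columns $|\beta|\le m-a$ and vanish elsewhere. So they have rank at most $R$. The same is true in a reduced unfolding.

*One block.* Condition on $f^\circ$ and on the lower levels. Let $G_\gamma$ and $\hat C_\gamma$ be the rows of type $\gamma$ in the reduced unfolding of $g$ and in $\hat C_B$. Let $P_\gamma$ project onto the retained singular vectors. Since $G_\gamma\Xi$ has rank at most $R$, optimality of the SVD gives

$$\|(I-P_\gamma)G_\gamma\Xi\|_F\le\|(I-P_\gamma)\hat C_\gamma\|_F+\|\hat C_\gamma-G_\gamma\Xi\|_F\le2\|\hat C_\gamma-G_\gamma\Xi\|_F .$$

On the event of Lemma 3.1 it follows that

$$\|(I-P_\gamma)G_\gamma\|_F^2\le32\|\hat C_\gamma-G_\gamma\Xi\|_F^2 .$$

Off that event, the left side is at most $\|G_\gamma\|_F^2$. Sum over the types, and apply Lemma 3.3 and (8):

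$$\mathbb E\|\Delta_Bg\|^2\le32\omega^{-1}\mathbb E|\hat c_B-c_B(g)|^2+q\|g\|_B^2\le64\big(\nu_B+\|h\|_B^2\big)+q\|g\|_B^2 .$$

*One sweep.* Now condition only on $f^\circ$. Since $\|\Delta_BZ_Bg\|\le\|\Delta_Bg\|$, Lemma 2.1 together with (3) and (11) gives

$$\mathbb E\|g-\Pi g\|^2\le(L-1)\big[64(\nu+me^2+\tau^2)+qm\|g\|^2\big].$$

Lemma 3.3 at the root gives $\mathbb E\|\hat f-\Pi f\|^2\le\nu$. By orthogonality,

$$\|\hat f-g\|^2=\|\hat f-\Pi f+\Pi h\|^2+\|g-\Pi g\|^2 .$$

As $\|\Pi h\|\le e$, we obtain

$$\mathbb E\|\hat f-g\|^2\le64L(\nu+me^2+\tau^2)+qmL\|g\|^2 .$$

By (4), $|f-f^\circ|_1^2\le\tau^2+2\Lambda e^2+2\Lambda\|f^\circ-g\|^2$. Put $\mathcal E=me^2+\tau^2+\delta^2$. Our choice of $\eta$ yields

$$\mathbb E\|\hat f-g\|^2\le\tfrac12\|f^\circ-g\|^2+192L\mathcal E+qmL\|g\|^2 .$$

*All sweeps.* Iterate this inequality and use $\|g\|^2\le2\|f\|^2+2e^2$. The final output satisfies

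$$\mathbb E\|\hat f-g\|^2\le384L\mathcal E+\tfrac14\varepsilon^2\|g\|^2\le385L\mathcal E+\tfrac12\varepsilon^2\|f\|^2 .\tag{12}$$

Finally, $\|f-\hat f\|^2\le\tau^2+2e^2+2\|\hat f-g\|^2$. The algorithm does not depend on $\tilde g$, so taking the infimum over $\tilde g$ proves (10). The cost follows from $K\le C^mR^2L^2$ and $N\le C^mR\log(RL/\varepsilon)$. □

With larger ranks, the factor in (10) can be made independent of $d$ and arbitrarily close to one.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $\delta=0$, and let $0<\theta\le1$. One further sweep, with $(2^mRL/\theta)^{O(1)}$ nonadaptive gradients, gives a polynomial $\hat f\in\mathcal P_m$ of mean zero such that*

$$\mathbb E\|f-I(f)-\hat f\|^2\le(1+\theta)E_R(f)^2+\Big(\theta+\frac1{m+1}\Big)\tau_m(f)^2+\varepsilon^2\|f-I(f)\|^2 .\tag{13}$$

*Its hierarchical ranks are $(2^mRL/\theta)^{O(1)}$, and the additional work is $d\,(2^mRL/\theta)^{O(1)}$.*

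**Proof.** Keep the notation of the preceding proof, with $f$ centered. Let $f^*$ be the output of Theorem 4.1, and condition on it. Put

$$u=f-f^*,\qquad v=g-f^*,\qquad\text{so that } u=v+h .$$

At each block of levels $1,\dots,L-1$, the rows $\alpha_B\ne0$ of the unfolding of $v$ have rank at most $\rho=2m^3R$.

Apply Algorithm 1 to the field $Du$, with zero control variate, a value of $\eta$ to be fixed below, and $N=\lceil32m\kappa/\eta^2\rceil$. Use $N$ also as the rank parameter, so that all sampled columns are retained. Call the output $\hat u$, and set $\hat f=f^*+\hat u$.

*A spectral bound at one block.* Condition on the lower levels. Let $F$ consist of the columns $|\beta|\le m$ of the reduced unfolding $U_B$. Let $P$ be the projector onto the nonconstant part of $V_B$, in the basis $w_i$.

For a fixed unit vector $b$ indexed by these columns, put

$$X=\omega^{-1/2}\hat c_B,\qquad Y=\omega^{-1/2}\mathbf 1[B\in S]\sum_\beta b_\beta(1-\omega)^{-j(\beta)}p_\beta(z).$$

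By (7) and (5),

$$\mathbb EY^2\le4,\qquad\mathbb EY^4\le32m\kappa,\qquad\mathbb E[Y\omega^{-1/2}c_B(u)]=Fb .$$

Lemma 3.3, (8) and (3) then give

$$|\mathbb E[YX]-Fb|^2\le4\eta\|D_Bu\|^2,\qquad \mathbb E|X|^2\le4\|D_Bu\|^2 .$$

By Lemma 3.2, the truncated mean of $YX$ over the $N$ probes differs from $\mathbb E[YX]$ by at most $8\eta\|D_Bu\|^2$ in mean square. This mean is a combination of sampled columns, so it lies in the range of $P$. Therefore

$$\mathbb E|(I-P)Fb|^2\le24\eta\|D_Bu\|^2 .$$

Apply this to the $k=\lfloor\eta^{-1/2}\rfloor$ leading right singular vectors of $F$, or to all of them if there are fewer. On their orthogonal complement, $F$ has squared norm at most $\|F\|_F^2/(k+1)\le\sqrt\eta\,\|D_Bu\|^2$. Thus

$$\mathbb E\|(I-P)F\|_2^2\le25\sqrt\eta\,\|D_Bu\|^2 .\tag{14}$$

*The discarded part is almost orthogonal to $v$.* Put $y=u_{\le m}-\Pi u$. By Lemma 2.1,

$$\langle y,v\rangle=\langle u,v-\Pi v\rangle=\sum_B\langle u,\Delta_BZ_Bv\rangle .$$

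The reduced unfolding $A$ of $\Delta_BZ_Bv$ is supported on the columns $|\beta|\le m$. For every outcome of the sampling it satisfies

$$A=(I-P)A,\qquad\operatorname{rank}A\le\rho,\qquad\|A\|_F\le\|D_Bv\|.$$

The term for $B$ is therefore at most $\sqrt\rho\,\|(I-P)F\|_2\|D_Bv\|$. Using (14), and Cauchy–Schwarz within each level, we get

$$\mathbb E\langle y,v\rangle\le5\sqrt\rho\,L\eta^{1/4}|u|_1|v|_1 .$$

*The total error.* We have

$$\|y\|^2=\langle y,v\rangle+\langle y,h_{\le m}\rangle\le\langle y,v\rangle+\tfrac12\|y\|^2+\tfrac12e^2,$$

so $\|y\|^2\le e^2+2\langle y,v\rangle$. The error $f-\hat f$ is the orthogonal sum of $f-f_{\le m}$, $y$ and $\Pi u-\hat u$. The last has mean square at most $\eta|u|_1^2$ by Lemma 3.3. Since $|u|_1\le|v|_1+|h|_1$,

$$\mathbb E\|f-\hat f\|^2\le\frac{\tau^2}{m+1}+e^2+22\sqrt\rho\,L\eta^{1/4}\big(|v|_1^2+|h|_1^2\big).$$

Now average over $f^*$. By (4), (11) and (12),

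$$\mathbb E\big(|v|_1^2+|h|_1^2\big)\le400\Lambda mL\,(e^2+\tau^2+\varepsilon^2\|f\|^2).$$

Choose $\eta=\big(\theta/(8800\sqrt\rho\,\Lambda mL^2)\big)^4$ and take the infimum over $\tilde g$. This proves (13). All parameters of the sweep are polynomial in $2^m,R,L$ and $1/\theta$. □

The degree can be eliminated from the statement when the gradient is bounded in mean square.

**Corollary 4.1.** *Let $f$ be admissible with $|f|_1\le1$, and let $0<\varepsilon\le1$. From $2^{O(1/\varepsilon^2)}(rL)^{O(1)}$ exact gradients one can compute a hierarchical approximation $\hat f$ with*

$$\mathbb E\|f-I(f)-\hat f\|^2\le E_r^{\rm TT}(f)^2+\varepsilon^2 .$$

**Proof.** Constants have rank at most one, so $E_R(f)\le\|f-I(f)\|\le1$ by (3). Also $\tau_m(f)\le1$. Apply Theorem 4.2 with $R=r^2$, $m=\lceil4/\varepsilon^2\rceil$, $\theta=\varepsilon^2/4$ and tolerance $\varepsilon/2$, and use (6). □

If instead $\tau_m(f)$ decays geometrically in $m$, uniformly in $d$, then $m=O(\log(1/\varepsilon))$ makes $\tau_m(f)\le\varepsilon$. The number of gradients is then polynomial in $r$, $\log d$ and $1/\varepsilon$.

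## 5. Application to integration and to the TT format

Gradients carry no information about an additive constant, so integration requires some function values. Take $M$ new independent points $x^i\sim\mu^d$ and set

$$\hat I=\frac1M\sum_{i=1}^M\big(f(x^i)-\hat f(x^i)\big).$$

Since $\hat f$ has mean zero, this rule is unbiased, and

$$\mathbb E|\hat I-I(f)|^2=\frac1M\,\mathbb E\|f-I(f)-\hat f\|^2 .\tag{15}$$

Thus the variance of the integrand in the Monte Carlo error is replaced by at most the right side of (10) or (13).

We can also obtain a tensor train of the prescribed rank. Its error factor has the same order as the factor $\sqrt{d-1}$ of the TT-SVD algorithm [1, Corollary 2.2], which reads the entire tensor.

**Corollary 5.1.** *Fix $m$. Let $f$ be admissible and $0<\varepsilon\le\frac12$. From one value of $f$ and a number of exact gradients polynomial in $r$, $\log d$ and $\log(1/\varepsilon)$, one can compute a tensor train $T$ of rank at most $r$ with*

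$$\mathbb E\|f-T\|^2\le Cd\,\big(E_r^{\rm TT}(f)^2+\tau_m(f)^2+\varepsilon^2\|f-I(f)\|^2\big).$$

*The further work is $d$ times a polynomial in the same quantities. Both polynomials depend on $m$.*

**Proof.** Apply Theorem 4.2 with $R=r^2$ and $\theta=1$, and put $\tilde f=\hat I+\hat f$ with $M=1$. By (15), $\mathbb E\|f-\tilde f\|^2$ is at most twice the right side of (13).

Consider an output of Algorithm 1 with hierarchical ranks at most $s$. Each prefix $\{1,\dots,k\}$, $k<d$, is a union of at most $L$ maximal blocks. A product of their basis functions of degree at most $m$ has at most $m$ nonconstant factors. There are at most $(1+Ls)^m$ such products. Each expands in the products for the prefix of length $k-1$, multiplied by $p_0(x_k),\dots,p_m(x_k)$. These expansions, and that of the output itself, are TT carriages. After adding the summands and integrating out any dummy variables, we have $\tilde f$ in TT form within the stated cost.

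TT rounding [21] to rank $r$ has cost linear in $d$ and polynomial in the input ranks. It gives

$$\|\tilde f-T\|\le\sqrt{d-1}\,E_r^{\rm TT}(\tilde f)\le\sqrt{d-1}\,\big(E_r^{\rm TT}(f)+\|f-\tilde f\|\big).$$

The triangle inequality completes the proof. □

For fixed $m$, $r$ and $\varepsilon$, and a function whose gradient costs $O(d)$ operations, the total work is thus $d$ times a power of $\log d$.

## 6. Lower bounds

Two standard kinds of argument show that gradients are necessary and that the exponential dependence on $m$ is inherent. Both bounds allow adaptive randomized algorithms with arbitrary output.

**Theorem 6.1.** *Let $\mu$ be either of the two measures.*

*(a) Suppose an algorithm uses $n$ function values and achieves $\mathbb E\|f-\hat f\|^2\le\varepsilon^2\|f\|^2$ for all linear $f$ of mean zero. Then $n\ge(1-\varepsilon^2)d$. Such functions have $E_2^{\rm TT}(f)=\tau_1(f)=0$.*

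*(b) Let $m$ be sufficiently large and $d\ge m$. For every algorithm using at most $\exp(cm)$ values and gradients, there is a smooth admissible $f$ with*

$$\|f\|\le1,\qquad E_1^{\rm TT}(f)+\tau_m(f)\le\exp(-cm),\qquad\mathbb E\|f-I(f)-\hat f\|^2\ge\tfrac14 .$$

**Proof.** (a) Take $f=\sum_ka_kp_1(x_k)$ with $a$ standard Gaussian. Given $n$ adaptive linear observations, $a$ is still standard Gaussian on an unobserved subspace of dimension at least $d-n$. The average squared error is therefore at least $d-n$, while $\mathbb E\|f\|^2=d$.

(b) For $\sigma\in\{\pm1\}^m$ define

$$g_\sigma(x)=\prod_{k=1}^m\frac{1+\sigma_kp_1(x_k)}{\sqrt2},\qquad s_\sigma(x)=\frac1m\sum_{k=1}^m\sigma_k\tanh x_k .$$

The $g_\sigma$ are orthonormal, of degree $m$ and of rank one. Put $a=\int p_1\tanh\,d\mu>0$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ below $a/4$ and to $1$ above $a/2$. Let $f_\sigma=g_\sigma\chi(s_\sigma)$.

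Under the product probability measure $g_\sigma^2\mu^d$, the mean of $s_\sigma$ is $a$. For $k\le m$, the measure $(\partial_kg_\sigma)^2\mu^d$ is a bounded multiple of a product probability measure under which the mean is $a(1-1/m)$. By Hoeffding's inequality, the set $\{s_\sigma\le a/2\}$ has exponentially small mass under all these measures.

The difference $g_\sigma-f_\sigma$ is supported in that set. It is bounded by $|g_\sigma|$, and its $k$th derivative is bounded by $|\partial_kg_\sigma|+C|g_\sigma|$. Hence $\|g_\sigma-f_\sigma\|$ and $|g_\sigma-f_\sigma|_1$ are exponentially small in $m$. So are $E_1^{\rm TT}(f_\sigma)$, $\tau_m(f_\sigma)$ and $I(f_\sigma)$, the last because $I(g_\sigma)=2^{-m/2}$.

Fix the random choices of the algorithm and answer all its queries by zero. This determines the query points and an output $f_0$. For any fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives $\Pr[s_\sigma(x)\ge a/4]\le\exp(-a^2m/32)$. Outside this event $f_\sigma$ vanishes near $x$.

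For small $c$, the algorithm therefore returns $f_0$ for a fraction $1-o(1)$ of the $\sigma$. By orthonormality, at most one $g_\sigma$ is at distance less than $1/\sqrt2$ from $f_0$. The squared error averaged over $\sigma$ is thus at least $\frac12-o(1)$. Averaging over the random choices of the algorithm gives the required $\sigma$. □

## 7. Conclusions and future work

For the Gaussian and uniform measures, and at bounded polynomial degree, the number of gradients needed for quasi-optimal tensor approximation is polylogarithmic in the dimension. The number of function values needed is at least linear. Theorem 4.1 holds for every admissible function, tolerates inexact gradients and involves no condition numbers. Theorem 4.2 brings the approximation factor down to $1+\theta$ for exact gradients and larger ranks.

The method is useful when most of the variation of $f$ lies at moderate degree. It gives no gain for $\sin(x_1+\dots+x_d)$, whose expansion is concentrated at degrees of order $d$. Theorem 6.1(b) shows that a guarantee for all functions must have some restriction of this kind. The ordering of the variables is taken as given. Our constants are large and we have made no numerical experiments, so the dimension at which the method overtakes TT-cross in practice is not known.

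It remains to determine whether the powers of $\log d$ can be removed from the sample count, whether independent sample points can replace the probes, and whether a good ordering can be learned at a similar cost.
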